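# DPeel: Outsourcing Anomaly Detection with Privacy for All Benign Records through Iterative Peeling

Claude

*Autonomous unpublished manuscript*

**Abstract—**Outsourcing anomaly detection while protecting the benign records is circular: the owner must know which records are benign, and only the untrusted analyst can find out. DPOAD proposed to resolve this by iteration. We ask what iteration can provably achieve, and how much of it is needed. For every tie-free family of anomaly scores on a domain of size $N$, and every data distribution, we give a protocol that with high probability learns the anomalous region to accuracy $\alpha$ and keeps $\epsilon$-local differential privacy among all benign values throughout. If the anomalies have mass at most $\gamma\ge\alpha$ and the scores have VC dimension $v$, it uses $O(\gamma/\alpha)$ iterations and, up to factors of $\log(1/\alpha)$, $O(\gamma\log N/(\epsilon^2\alpha^3)+\gamma v/\alpha^2)$ records. The iteration count and the privacy term are both optimal in the worst case. With a constant factor fewer iterations, the number of records can become exponential in $v$, and superpolynomial in the dimension for Tukey depth.

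**Index Terms—**local differential privacy, anomaly detection, outsourcing, statistical depth, interaction

## I. Introduction

A device that outsources anomaly detection cannot hide all of its records, because the anomalous ones must be recognized. A common compromise is to require differential privacy (DP) only for benign records [2], [3]. Mohammady et al. [1] observed that outsourcing makes this requirement circular. The owner cannot tell which records are benign without the analyst, and the analyst learns only from what the owner releases.

Their framework, DPOAD, first estimates the data distribution from noisy records. It then weakens the protection of likely anomalies and keeps refining the estimate. Its analysis relies on the first phase approximating the whole distribution, with a sample bound linear in the domain size. The benefit of further iterations is shown experimentally. This leaves open the choice between two designs.

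- *Learn, then release.* All records are protected until the analyst knows the anomalous region.
- *Learn from what is released.* The analyst certifies a small region as anomalous, sees the records that fall in it, and uses them to certify more.

The second design has no obvious advantage, since anomalies need not resemble the records that remain hidden. We therefore ask: (i) Can released anomalies resolve the circularity when fully private learning cannot? (ii) How many times must the protected region be revised, and at what cost in records?

**Main Idea.** A point is anomalous if some score places it in a tail of small probability. There may be exponentially many tails, and their probabilities cannot all be estimated privately at reasonable cost. Our analyst sorts the tails essentially by the mass *already seen* in them, and lists the protected points in order of first appearance. The unseen part of each tail then lies in a prefix of this one list. Hence one private quantile bounds the unseen mass of all the early tails at once. The corresponding prefix is released, and the tails are sorted again.

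**Contributions.** We call this protocol DPeel. Our results are as follows.

- DPeel resolves the circularity for every tie-free family of scores, with no assumption on the distribution. Its cost is linear in $v$ and in $\log N$ (Theorems IV.1 and IV.2).
- Its $O(\gamma/\alpha)$ iterations are necessary, even if unlimited private interaction is allowed between them. In particular, the first design can need exponentially more records than the second (Theorem V.2).
- Its privacy cost of $\gamma\log N/(\epsilon^2\alpha^3)$ records is necessary for any number of iterations (Theorem V.3). The absence of ties cannot be dropped either (Proposition V.4).

Section II gives the model, Section III describes DPeel, and Section IV analyzes it. Section V proves the lower bounds. Section VI reviews related work, and Section VII concludes.

## II. Background

### A. Notions and Notations

**Data.** Records are drawn independently from an unknown distribution $P$ on a finite set $\mathcal X$ of size $N$. Each record is used for one message. This models many owners with one record each, or one device that stores no records. Throughout, $0<\epsilon\le1$ and $0<\alpha,\beta\le1/2$. We write $d_{TV}$ for total variation distance.

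**Scores.** A *score* is an injective (tie-free) function $f:\mathcal X\to\mathbb R$. Its *tails* are the sets $\{x:f(x)\ge c\}$, including $\emptyset$ and $\mathcal X$. We fix a public family $\mathcal F$ of scores. Let $\mathcal H$ be the collection of all their tails, and let $v$ be its VC dimension.

**Anomalies.** The *depth* of a point is its smallest p-value under any score:
$$D_P(x)=\min\{P(H):x\in H\in\mathcal H\}.$$
For a threshold $\tau\ge\alpha$, the anomalous region is $\mathcal A_\tau=\{x:D_P(x)\le\tau\}$. All other points are *benign*.

For example, let $\mathcal X\subset\mathbb R^d$ and let $\mathcal F$ contain all linear functions that are injective on $\mathcal X$. A small perturbation shows that $\mathcal H$ consists of all intersections of $\mathcal X$ with closed halfspaces. Thus $D_P$ is Tukey depth, and $v\le d+1$.

### B. Differential Privacy for Benign Records

A channel $K$ with finite output alphabet is *$\epsilon$-locally differentially private ($\epsilon$-LDP) on $W$* if $K(y|x)\le e^\epsilon K(y|x')$ for all $y$ and all $x,x'\in W$.

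**Definition II.1.** At step $t$ of a *protocol*, the analyst uses past messages and its own coins to choose an *open set* $A_t\subseteq\mathcal X$ and a channel $K_t$ that is $\epsilon$-LDP on $\mathcal X\setminus A_t$. It receives the output of $K_t$ on a fresh record. At the end it outputs a set $\hat A$. The run is *successful* if

- (privacy) $A_t\subseteq\mathcal A_\tau$ for every $t$, and
- (accuracy) $\mathcal A_{\tau-\alpha}\subseteq\hat A\subseteq\mathcal A_\tau$.

The number of *iterations* is the number of distinct nonempty sets among the $A_t$ and $\hat A$.

A protocol is an *$(n,r)$-solution* if the following holds for every $P$ with $P(\mathcal A_\tau)\le\gamma$. With probability at least $1-\beta$, the run is successful and uses at most $n$ records and $r$ iterations.

Ordinary sequentially interactive LDP is the case $A_t=\emptyset$, which has at most one iteration. Accuracy is required at every point, including points of probability zero.

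### C. Known Tools

**Theorem II.2 (Noisy binary search [5]).** Suppose coins have unknown biases $p_0\le\dots\le p_M$, with $p_0\le\frac12\le p_M$. For $0<\xi<1/4$ and $0<\delta<1/2$, $O(\log(M/\delta)/\xi^2)$ adaptive flips suffice to find, with probability $1-\delta$, an index $j$ such that $[p_{j-1},p_j]$ meets $(\frac12-\xi,\frac12+\xi)$.

**Theorem II.3 (VC inequality; see [6]).** With probability $1-\delta$, the empirical distribution of $n$ samples estimates the probabilities of all $H\in\mathcal H$ within $O(\sqrt{(v+\log(1/\delta))/n})$.

## III. The DPeel Framework

Set $\theta=\alpha/7$.

### A. The Building Blocks

#### 1) Private frequencies and quantiles

These two modules are standard [7], [8]. We include the versions that we need.

**Lemma III.1.** With $O(\log(N/\delta)/(\epsilon^2\theta^2))$ records and channels that are $\epsilon$-LDP on $\mathcal X$, the analyst can do either of the following with probability $1-\delta$.

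(a) Find $\hat p:\mathcal X\to[0,\infty)$ with $|\hat p(x)-P(x)|\le\theta$ for all $x$.

(b) Given distinct points $x_1,\dots,x_M$, let $\Phi(j)=P(\{x_1,\dots,x_j\})$. Find $j\ge1$ such that $\Phi(j-1)\le3\theta$, and either $\Phi(j)\ge\theta$ or $j=M$.

*Proof.* (a) The analyst sends a fresh uniformly random $g:\mathcal X\to\{\pm1\}$. An owner holding $X$ returns a sign $Y$ with mean $\epsilon g(X)/4$. Then $4g(x)Y/\epsilon$ has mean $P(x)$. Average these values, apply Hoeffding's inequality and a union bound, and replace negative estimates by zero.

(b) To flip coin $j\in\{0,\dots,M\}$, the owner sends 1 with probability $\frac12+\frac\epsilon8(I_j-2\theta)$. Here $I_j$ indicates $X\in\{x_1,\dots,x_j\}$ for $j<M$, and $I_M=1$. Apply Theorem II.2 with $\xi=\epsilon\theta/8$.

Both channels have likelihood ratios at most $1+\epsilon$. ∎

#### 2) Learning an open region

**Lemma III.2.** Suppose $P(B)\le\omega$ and $0<\eta\le\omega$. Let each owner send its record if it lies in $B$, and $\bot$ otherwise. From $O(\omega(v+\log(1/\delta))/\eta^2)$ records, the analyst obtains a nonnegative measure $\nu$ such that, with probability $1-\delta$,
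$$|\nu(H)-P(H\cap B)|\le\eta\quad\text{for all }H\in\mathcal H.$$

*Proof.* Suppose $n_B$ of the $n$ records fall in $B$, and give each of them weight $1/n$. Bernstein's inequality gives $|n_B/n-P(B)|\le\eta/2$, and so $n_B\le2\omega n$. Given $n_B$, apply Theorem II.3 to $P(\cdot|B)$. After scaling by $n_B/n$, its error is $O(\sqrt{\omega(v+\log(1/\delta))/n})\le\eta/2$. ∎

#### 3) The peeling order

Let $A$ be the current open set. Suppose that $\hat p$ satisfies Lemma III.1(a), and that $\mu$ is a nonnegative measure with
$$|\mu(H)-P(H\cap A)|\le\theta\quad\text{for all }H\in\mathcal H.\tag{1}$$
Define the *cost* of a tail by
$$c(H)=\mu(H)+\max_{x\in H\setminus A}\hat p(x),$$
where an empty maximum is zero. List the tails of cost at most $\tau-5\theta$ by increasing cost, and by increasing size among equal costs. The *peeling order* $x_1,\dots,x_M$ consists of the points outside $A$ that occur in listed tails, in order of first appearance.

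The cost can be far below the true mass of a tail. The next lemma shows that it is reliable at the start of the order.

**Lemma III.3.** Let $\Phi(j)=P(\{x_1,\dots,x_j\})$. Then

(a) $D_P(x_j)\le\tau-3\theta+\Phi(j-1)$ for every $j$;

(b) $\mathcal A_{\tau-\alpha}\subseteq A\cup\{x_1,\dots,x_M\}$.

*Proof.* Cost is monotone under inclusion. Since scores have no ties, removing the lowest-scoring point from a nonempty tail leaves a tail. If the first tail is listed, the second is listed earlier. Hence each listed tail contributes at most one new point.

Let $H$ be the tail in which $x_j$ first appears. Then $H\setminus A\subseteq\{x_1,\dots,x_j\}$, so
$$P(H)\le P(H\cap A)+P(x_j)+\Phi(j-1)\le c(H)+2\theta+\Phi(j-1).$$
This proves (a).

For (b), every tail satisfies $c(H)\le P(H\cap A)+P(H\setminus A)+2\theta=P(H)+2\theta$. So every tail of mass at most $\tau-7\theta$ is listed. ∎

### B. The Framework

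Let $R=\lfloor1/\theta\rfloor+1$ and $\Lambda=\lfloor\log_2R\rfloor+1$. Every module is run on fresh records with $\delta=\beta/(2R+1)$. The protocol does not need to know $\gamma$.

**Step 1:** Obtain $\hat p$ from Lemma III.1(a). Set $A=\emptyset$ and $\mu=0$. Repeat Steps 2–4 for $i=1,\dots,R$.

**Step 2:** Compute the peeling order $x_1,\dots,x_M$. If $M=0$, output $A$ and stop.

**Step 3:** Obtain $j$ from Lemma III.1(b), and add the layer $L_i=\{x_1,\dots,x_j\}$ to $A$. If $j=M$, output $A$ and stop. Otherwise set $\omega_i=4\theta+\hat p(x_j)$.

**Step 4:** Let $2^a$ be the largest power of two dividing $i$, and let $B_i$ be the union of the last $2^a$ layers. Obtain a measure $\nu_i$ for $B_i$ from Lemma III.2. Use $\eta=\theta/\Lambda$, and let $\omega$ be the sum of the $\omega_l$ over those layers. The binary expansion of $i$ partitions $A$ into at most $\Lambda$ of the sets $B_1,\dots,B_i$. Let $\mu$ be the sum of their measures.

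Step 4 borrows the binary-counter schedule of [9], which avoids relearning all of $A$ in each iteration.

## IV. Analysis

### A. Privacy Analysis

**Theorem IV.1.** For every $P$, with probability at least $1-\beta$, all module calls meet their guarantees and $A\subseteq\mathcal A_\tau$ throughout. On this event, every channel used by DPeel is $\epsilon$-LDP on the set of all benign points.

*Proof.* We show by induction that (1) and $A\subseteq\mathcal A_\tau$ hold at Step 2, provided that no call has failed. Both hold initially.

In Step 3 we have $\Phi(l-1)\le3\theta$ for all $l\le j$. Lemma III.3(a) gives $L_i\subseteq\mathcal A_\tau$. If the protocol continues, then $P(L_i)\le3\theta+P(x_j)\le\omega_i$, so the hypothesis of Lemma III.2 holds in Step 4. Summing at most $\Lambda$ errors of size $\theta/\Lambda$ restores (1).

There are at most $2R+1$ calls. Each fails with probability at most $\delta$, given that the earlier ones succeeded. Finally, the channels of Steps 1 and 3 are $\epsilon$-LDP on $\mathcal X$, and those of Step 4 are constant outside $A$. ∎

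### B. On the Relationship with Random DP

DPOAD uses $(\epsilon,\gamma')$-random DP [4], which allows the DP inequality to fail with probability $\gamma'$ over a random pair of inputs. Each channel of DPeel is fixed before its record is drawn. Two fresh records are both benign with probability at least $1-2\gamma$. Thus each release also satisfies $(\epsilon,2\gamma+\beta)$-random DP. Theorem IV.1 says in addition which pairs are protected.

### C. Utility Analysis

**Theorem IV.2.** DPeel is an $(n,r)$-solution with $r\le7\gamma/\alpha+1$ and
$$n=O\!\left(\Big(1+\frac\gamma\alpha\Big)\frac{\log\frac{N}{\alpha\beta}}{\epsilon^2\alpha^2}+\frac{\gamma\,\big(v+\log\frac1{\alpha\beta}\big)\log^3\frac1\alpha}{\alpha^2}\right).$$

*Proof.* Work on the event of Theorem IV.1. Every layer after which the protocol continues has mass at least $\theta$. The layers are disjoint subsets of $\mathcal A_\tau$, so the protocol stops within $\lfloor\gamma/\theta\rfloor+1\le R$ passes. When it stops, $A$ contains the whole peeling order. Lemma III.3(b) then gives $\mathcal A_{\tau-\alpha}\subseteq\hat A$.

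Steps 1 and 3 account for the first term of $n$. Each layer that reaches Step 4 satisfies $\omega_i\le5\theta+P(L_i)\le6P(L_i)$, and it lies in at most $\Lambda$ of the sets $B_l$. The parameters $\omega$ of all calls therefore sum to at most $6\Lambda\gamma$. By Lemma III.2, Step 4 uses $O(\Lambda^3\gamma(v+\log(1/\delta))/\theta^2)$ records in total. ∎

### D. Discussion

**Scope of the guarantee.** As in [1], the analyst is honest but untrusted. Opened anomalies are released unperturbed. For a rich family of scores, their total mass can be much larger than $\tau$.

**Efficiency.** Our bounds concern records and iterations. Computing the peeling order by listing tails can take time exponential in $v$, and owners must test membership in sets chosen by the analyst. We make no claim of computational efficiency, nor that the term containing $v$ is optimal.

## V. Lower Bounds

In this section,
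$$\beta=\tfrac14,\qquad 2\alpha\le\tau\le\gamma/8,\qquad\gamma\le\tfrac12,\qquad k=\lfloor\gamma/(12\alpha)\rfloor\ge1.$$
We stop any protocol that exceeds its record budget.

### A. Indistinguishability

Write $Ug$ for the mean of $g$ under $U$, and $KU$ for the output law of a channel $K$. A random distribution $U_s$ on $W$ is *$\kappa$-hidden in $U$* if
$$\mathbb E_s(U_sg-Ug)^2\le\kappa\operatorname{Var}_U(g)\quad\text{for all }g:W\to\mathbb R.$$
The following is a form of the standard argument that LDP cannot learn parities [10].

**Lemma V.1.** If $U_s$ is $\kappa$-hidden in $U$ and a fixed channel $K$ is $\epsilon$-LDP on $W$, then $\mathbb E_s\,d_{TV}(KU_s,KU)^2\le\kappa$.

*Proof.* Let $g_y=K(y|\cdot)$. Privacy gives $\operatorname{Var}_U(g_y)\le(e^\epsilon-1)^2(Ug_y)^2\le3(Ug_y)^2$. Now take expectations in $4d_{TV}^2\le\sum_y(U_sg_y-Ug_y)^2/Ug_y$. ∎

**Parities.** Let $U$ be uniform on pairs $(z,y)\in\{\pm1\}^\ell\times\{\pm1\}$. For $S\subseteq[\ell]$, let $\chi_S(z)=\prod_{a\in S}z_a$, and let $U_S$ be uniform on $\{y=\chi_S(z)\}$. Its density is $1+y\chi_S(z)$. For uniform $S$, Bessel's inequality shows that $U_S$ is $2^{-\ell}$-hidden in $U$.

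**Coupling.** We run the same analyst, with the same coins, against two sources of messages. While the histories agree, we couple the next messages optimally. Let $\Delta_t$ be the total variation distance between the two conditional laws of message $t$. Let $C_t$ be an event determined by the instance, the coins and the earlier messages. Then
$$\Pr[\text{the first disagreement is at step }t\text{, and }C_t\text{ holds}]\le\mathbb E[\mathbf 1_{C_t}\Delta_t],\tag{2}$$
where the expectation may be taken under either source.

### B. The Number of Iterations

**Theorem V.2.** For every $\ell$ that is large enough in terms of $\alpha$, there is a set $\mathcal X\subset\mathbb R^d$ with
$$N=O(k2^\ell),\qquad d=\exp\!\big(O(\sqrt{\ell\log(1/\alpha)}\,\log\ell)\big),$$
and a family $\mathcal F_0$ of at most $2^{k\ell}$ linear scores, such that the following holds. Both for $\mathcal F_0$ and for Tukey depth, every $(n,r)$-solution with $n\le2^{\ell/2}/4$ has $r\ge1+k/4$.

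To interpret this, fix $\alpha,\gamma,\epsilon$. The family $\mathcal F_0$ has $v=O(\ell)$, so DPeel uses $O(\ell)$ records. For Tukey depth it uses $O(d)$ records. With fewer than $1+k/4$ iterations, and in particular under ordinary LDP, more than $2^{\ell/2}/4=d^{\omega(1)}$ records are needed.

*Proof.* We build nested shells, each hiding a parity that determines whether the shells inside it may be opened.

*Linearizing parities.* We use the low-degree approximation of parity near the middle of the cube [11], [12]. Let $m=\lceil\sqrt{2\ell\ln(4/\alpha)}\rceil$. By Hoeffding's inequality, $|\sum_{a\in S}z_a|\le m$ for all but an $\alpha/2$ fraction of $z$. The sum takes at most $m+1$ values in this range, and it determines $\chi_S(z)$.

Let $\phi(z)$ be the vector of multilinear monomials of degree at most $m$. Interpolation gives a vector $c_S$ with $\langle c_S,\phi(z)\rangle=\chi_S(z)$ for all but an $\alpha/2$ fraction of $z$.

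Write $\mathbb R^d=V_1\oplus\dots\oplus V_k\oplus\mathbb R$, where each $V_i$ is a copy of the space containing $\phi(z)$. Then $d\le k(\ell+1)^m+1$. For large $\ell$ we have $d2^{-\ell}\le\alpha/2$. For $\mathbf S=(S_1,\dots,S_k)$, put $c_{\mathbf S}=(c_{S_1},\dots,c_{S_k},0)$.

*The shells.* Let $W_i=V_i\oplus\dots\oplus V_k$ and $W_0=W_1$. For $0\le i\le k$, choose vectors $u_i(z)\in W_i$ such that any $\dim W_i$ of them are linearly independent. For $i\ge1$, take $u_i(z)$ so close to the copy of $\phi(z)$ in $V_i$ that
$$|\langle c_{\mathbf S},u_i(z)\rangle-\langle c_{S_i},\phi(z)\rangle|<1\quad\text{for all }\mathbf S.\tag{3}$$
By compactness there is $\xi_i>0$ such that every unit functional $\lambda$ on $W_i$ has $|\lambda(u_i(z))|>\xi_i$ for all but at most $d$ values of $z$.

Shell $i$ consists of the points $\rho_i\,y\,u_i(z)$, which we identify with the pairs $(z,y)$. Shell $k+1$ is the origin. Choose radii $\rho_0\gg\dots\gg\rho_k>0$ so that the shells are disjoint and all shells after $i$ lie within distance $\rho_i\xi_i$ of the origin. The domain consists of the shells and the last basis vector, denoted $*$.

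Consider a closed halfspace that contains a point of a shell after $i$. That point lies in $W_i$. So the restriction of the halfspace to $W_i$ is either all of $W_i$, or a set $\{\lambda\ge c\}$ with $\|\lambda\|=1$ and $c\le\rho_i\xi_i$. It follows that

(†) such a halfspace contains at least a $\frac12(1-d2^{-\ell})$ fraction of shell $i$.

*The distributions.* Let $P_{\mathbf S}$ put mass $2(\tau-2\alpha)$ uniformly on shell 0. For $1\le i\le k$ it puts mass $6\alpha$ on shell $i$ according to $U_{S_i}$. The rest goes to $*$. For $0\le j<k$, obtain $Q_j$ by making shells $j+1,\dots,k$ uniform. The shells have total mass at most $\gamma$ and $*$ is benign, so all these distributions are admissible.

The halfspace $H_{\mathbf S}=\{x:\langle c_{\mathbf S},x\rangle+x_d\le0\}$ contains the origin and misses $*$. By (3), it contains at most an $\alpha/2$ fraction of the $P_{\mathbf S}$-mass of each shell $1,\dots,k$. By general position, it contains at most a $\frac12(1+d2^{-\ell})$ fraction of shell 0. Hence $P_{\mathbf S}(H_{\mathbf S})\le\tau-\alpha$.

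For each $\mathbf S$, put in $\mathcal F_0$ one linear score having $H_{\mathbf S}\cap\mathcal X$ as a tail. The following two facts hold for both families.

1. Under $P_{\mathbf S}$, the origin lies in $\mathcal A_{\tau-\alpha}$.
2. Under $Q_j$, every point of shells $j+2,\dots,k+1$ is benign. Indeed, (†) for shells $0$ and $j+1$ gives it depth at least $(\tau+\alpha)(1-\alpha/2)>\tau$.

*Counting iterations.* Draw $\mathbf S$ uniformly. The *index* of a set is the largest number of a shell that it meets, or 0 if it meets none. Let $E_j$ be the event that some set in the sequence $A_1,A_2,\dots,\hat A$ has index above $j$, and that the first such set has index at least $j+2$. By fact 2, $\Pr_{Q_j}[E_j]\le1/4$.

Couple the runs on $P_{\mathbf S}$ and $Q_j$. Let $C_t$ be the event that $A_1,\dots,A_t$ all have index at most $j$. On $C_t$, the channel $K_t$ is $\epsilon$-LDP on shells $j+1,\dots,k$. Under $Q_j$ the history is independent of $S_{j+1},\dots,S_k$. Applying Lemma V.1 to each of these shells gives $\mathbb E_{Q_j}[\mathbf 1_{C_t}\Delta_t]\le2^{-\ell/2}$.

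The two runs agree on $E_j$ unless they first disagree at a step where $C_t$ holds. By (2),
$$\Pr\nolimits_{P_{\mathbf S}}[E_j]\le\tfrac14+n2^{-\ell/2}\le\tfrac12.$$

Let $G$ be the event that the run on $P_{\mathbf S}$ succeeds within $r$ iterations, so $\Pr[G]\ge3/4$. On $G$, the output has index $k+1$ by fact 1. On $G\setminus E_j$, some set has index exactly $j+1$. Sets with different indices are distinct, so
$$r-1\ge\sum_{j=0}^{k-1}\Pr[G\setminus E_j]\ge k/4.\qquad∎$$

### C. The Number of Records

**Theorem V.3.** There is a constant $C$ with the following property. For every prime $q\ge C(\epsilon\alpha)^{-12}$, there is a family of scores with $N=kq^2+2$ and $v=O(k\log N)$ for which every $(n,r)$-solution, whatever $r$ is, has
$$n=\Omega\!\left(\frac{\gamma\log N}{\epsilon^2\alpha^3}\right).$$

On this family, Theorem IV.2 is tight up to a factor $\log^3(1/\alpha)$. It is tight up to a constant when $\epsilon^2\log^3(1/\alpha)\le1$.

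*Proof.* We hide $k$ keys so that each can be searched for only after the previous one has been found.

*The instance.* The domain consists of two points $a,*$ and $k$ copies of the plane $\mathbb F_q^2$. Let $h=(q-1)/2$. The *level* of $(z,u)$ for slope $\sigma$ is $u-\sigma z\in\{0,\dots,q-1\}$. For $\sigma,b\in\{0,\dots,h-1\}$, split the plane into three parts:

- the *rim*, consisting of levels $b$ and $b+h$;
- the *core*, consisting of the levels strictly between them;
- the *gate*, consisting of all other levels.

Let $s\in\{0,\dots,h-1\}^k$ and $s_0=0$. Split plane $i$ using $(\sigma,b)=(s_{i-1},s_i)$, and let $U_i$ be uniform on its rim. The distribution $P_s$ puts mass $\tau-\alpha$ on $a$, mass $w=4\alpha$ on each $U_i$, and the rest on $*$. We have $P_s(*)\ge1-\gamma\ge1/2$. So $*$ is benign and $P_s$ is admissible.

There is one score for each key vector $s'$. From the top, it ranks $a$, then the gates of $s'$ in planes $1,\dots,k$, then $*$, then everything else. Inside gate $i$ it takes levels $0,\dots,s'_i-1$, followed by levels $q-1,q-2,\dots,s'_i+h+1$. The order within a level is arbitrary. There are $h^k$ scores, so $v=O(k\log N)$.

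Under $P_s$, the gates of $s$ lie in $\mathcal A_{\tau-\alpha}$, as the score of $s$ shows. We claim that the cores of $s$ are benign. The score of $s$ ranks them after $*$. For $s'\ne s$, let $i$ be the first index where they differ. Before plane $i$, the score of $s'$ visits only $a$ and gates of $s$. In plane $i$ it uses the correct slope. Before reaching any core point, it completes level $s_i$ if $s'_i>s_i$, and level $s_i+h$ if $s'_i<s_i$. Either level has mass $2\alpha$, so the tail already has mass $\tau+\alpha$. This proves the claim.

*Three counting facts.* Let $\kappa=2/h$. In (a) and (b), fix a slope and a subset $A$ of the plane.

(a) At most two values of $b$ make $A$ meet the rim and miss the core. Indeed, either $b$ is the largest level below $h$ that $A$ meets, or $b+h$ is the smallest level at least $h$ that it meets.

(b) At most two values of $b$ make $A$ contain the gate and miss the core. Indeed, if $b'\ge b+2$, then level $b+1$ is in the core for $b$ and in the gate for $b'$.

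(c) For uniform $(\sigma,b)$, the uniform distribution on the rim is $\kappa$-hidden in the uniform distribution $U$ on the plane. To see this, note that levels for different slopes are pairwise independent under $U$. The centered conditional expectations of $g$ given these levels are therefore orthogonal. Bessel's inequality gives
$$\sum_{\sigma,c\in\mathbb F_q}\big(\mathbb E_U[g\mid u-\sigma z=c]-Ug\big)^2\le q\operatorname{Var}_U(g).$$
By convexity, the rim is hidden with constant $q/(2h^2)\le\kappa$.

*An ideal source.* Let $m=\lfloor\ln q/(400\epsilon^2\alpha^2)\rfloor$. Suppose that a solution uses $km$ records, padding it if necessary. We may assume that it never opens $*$, since that always means failure. Draw $s$ uniformly, and divide the steps into $k$ windows of length $m$.

Let $K'_t$ be the channel that replaces inputs in $A_t$ by $*$ and then applies $K_t$. It is $\epsilon$-LDP on all of $\mathcal X$. In the real run, plane $j$ contributes $wK_tU_j$ to the law of message $t$. Define a source $I$ by changing this contribution during window $l$:

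- to $wK'_tU_l$ for $j=l$;
- to $wK'_tU$ for $j>l$, where $U$ is uniform on plane $j$.

Let $I_l$ agree with $I$ through window $l$, except that during window $l$, plane $l$ contributes $wK_t(\cdot|*)$. Under $I_l$, the history through window $l$ depends on the keys only through $s_1,\dots,s_{l-1}$.

During window $l$, the message law of $I_l$ is at least $\frac12K_t(\cdot|*)$. It differs from that of $I$ by at most $w(e^\epsilon-1)K_t(\cdot|*)$. Each step thus has $\chi^2$-divergence at most $2w^2(e^\epsilon-1)^2\le96\epsilon^2\alpha^2$. The likelihood ratio of $I$ to $I_l$ therefore has second moment at most $\exp(96m\epsilon^2\alpha^2)\le q^{1/4}$. By Cauchy–Schwarz,
$$\mathbb E_IZ\le q^{1/8}\,(\mathbb E_{I_l}Z^2)^{1/2}\tag{4}$$
for every function $Z$ of the keys, the coins and the history through window $l$.

*Comparison with the real run.* Let $t$ lie in window $l$, and let $C_t$ be the event that $A_t$ misses all the cores. Between the real source and $I$,
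$$\Delta_t\le w\sum_{j\ge l}\mathbf 1[A_t\text{ meets rim }j]+w\sum_{j>l}d_{TV}(K'_tU_j,K'_tU).$$
We bound the terms under $I_l$.

For $j\ge l$, the key $s_j$ is independent of $(A_t,s_{j-1})$. By (a), the probability that $C_t$ holds and $A_t$ meets rim $j$ is at most $\kappa$.

For $j>l$, the pair $(s_{j-1},s_j)$ is uniform and independent of $K'_t$. By (c) and Lemma V.1, the expected squared distance is at most $\kappa$.

Applying (4) to each term, and using $2kw\le1$, gives
$$\mathbb E_I[\mathbf 1_{C_t}\Delta_t]\le q^{1/8}\sqrt\kappa.$$
Similarly, (b) and (4) with $l=k$ show that the output under $I$ is accurate for $P_s$ with probability at most $q^{1/8}\sqrt\kappa$.

A successful real run satisfies every $C_t$. So either it agrees with the ideal run throughout, or it first disagrees at a step where $C_t$ holds. By (2), its probability is at most
$$(km+1)\,q^{1/8}\sqrt\kappa=O(q^{-1/8}\ln q),$$
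where we used $km\le(\epsilon\alpha)^{-3}\ln q\le q^{1/4}\ln q$. For large $C$ this is below $3/4$, a contradiction. Thus $n>km$. Since $N\le q^3$, the theorem follows. ∎

### D. Scores with Ties

**Proposition V.4.** If scores may have ties, then for every $\ell\ge1$ there is a family with $v,\log N=O(\ell)$ for which every $(n,r)$-solution has $n\ge2^{\ell/2}/2$.

*Proof.* Take the points $(z,y)\in\{\pm1\}^{\ell+1}$ and a point $*$. The scores are the indicators of the sets $\{y\ne\chi_S(z)\}$. Put mass $3\tau$ on the cube and the rest on $*$.

If the cube carries $U$, every point is benign. Then all open sets and the output are empty with probability at least $3/4$. If the cube carries $U_S$, the set $\{y\ne\chi_S(z)\}$ has depth zero, so the same event has probability at most $1/4$.

Draw $S$ uniformly, and apply (2) and Lemma V.1 with $C_t=\{A_1=\dots=A_t=\emptyset\}$. This gives $n2^{-\ell/2}\ge1/2$. ∎

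Breaking ties makes Theorem IV.2 applicable. However, it can lower depths, and so it changes which points count as benign.

## VI. Related Work

Anomaly-restricted DP [2] and sensitive privacy [3] relax protection for outliers when a trusted party can inspect the data. The outsourced problem, its circularity, and the proposal to separate anomalies gradually are due to DPOAD [1]. Definition II.1 is our formalization of that problem.

Utility-optimized LDP [14] and high-low LDP [15] protect only part of the domain, and that part is specified in advance. Bassily, Moran and Nandi [16] show that public examples from a different population help a trusted curator learn halfspaces. Their examples arrive with a privacy flag. Kearns et al. [17] search a network for an unprotected subpopulation and can test a person's status directly. In our setting, status depends on the unknown distribution and must be certified before a record is seen.

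Closest on the algorithmic side, Kroshnin and Suvorikova [18] discover data-dependent privacy regions interactively by refining a fixed hierarchical partition. DPeel handles exponentially many overlapping tails and rebuilds its order from the released records. For a single score, our task reduces to private quantile estimation, whose cost is $\Theta(\log N/(\epsilon^2\alpha^2))$ by Aamand et al. [8]. Our results show that a general family costs $\Theta(\gamma/\alpha)$ such quantiles in the worst case.

Removing extreme points one at a time is the classical shelling of convex geometries [19]. Our lower bounds build on the hardness of parity under LDP [10], its low-degree approximation [11], and Daniely's use of that approximation for halfspaces [12]. The chain of keys in Theorem V.3 is a form of pointer chasing, which has been used before for separations in LDP [13]. The additional difficulty here is that the analyst may lift privacy on regions of its own choosing.

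## VII. Conclusion

For tie-free scores, the circularity in outsourced anomaly detection can be resolved with polynomially many records while all benign values stay protected. Each released layer of anomalies supplies the information needed to certify the next. In the worst case this takes $\Theta(\gamma/\alpha)$ iterations, and a fully private learning phase can replace them only at exponential cost. It remains open which families of scores admit a computationally efficient peeling order.
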